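\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Significance Testing for a Group of Covariates:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
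\maketitle

\section*{Abstract}

Let a response depend on two covariate vectors through $Y=m(\vX,\vZ)+\sigma(\vX,\vZ)\epsilon$. Zambom and Akritas test whether $\vZ$ can be removed from $m$ by a difference of ANOVA mean squares, computed from local polynomial residuals sorted along a projection of $\vZ$. We give a short, self-contained proof that this statistic is asymptotically normal under the null hypothesis. Given the covariates, it is a sparse quadratic form plus a remainder that yields to elementary matrix bounds. The proof uses no blocking, no Berry--Esseen theorem and no uniform convergence rate for the regression estimator, and it dispenses with the Lipschitz condition on the variance function. One further lemma accounts for the choice of the projection from the responses, which the original argument does not do. The normal limit survives this choice when at least two covariates are retained, as in the original simulations, and can fail otherwise.

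\medskip
\noindent\textbf{Keywords:} Nonparametric regression; lack-of-fit tests; quadratic forms; Stein's method; supervised principal components.

\section{Introduction}

Predictors often arrive in groups, and a parsimonious model requires deciding which groups can be discarded. When the regression function has no parametric form, the decision can be based on a nonparametric significance test. Many such tests look for correlation between null residuals at nearby covariate values; see Fan and Li (1996) and Lavergne, Maistre and Patilea (2015). A related approach places neighboring residuals in the cells of a one-way layout with many levels (Akritas and Papadatos, 2004; Wang, Akritas and Van Keilegom, 2008). Zambom and Akritas (2012a) used it to test one covariate in the presence of others, and Zambom and Wang (2026) have carried it over to volatility models.

Zambom and Akritas (2012b), henceforth ZA, treat a group of covariates by sorting the residuals along a supervised principal component in the sense of Bair, Hastie, Paul and Tibshirani (2006). Their main result, Theorem 2.1, is the asymptotic normality of the resulting statistic. Its proof uses five lemmas and a corollary. It passes to a block diagonal quadratic form, splits that form into large and small blocks, applies the Berry--Esseen theorem, and identifies the variance through the Dvoretzky--Kiefer--Wolfowitz inequality. For the effect of estimating the regression function it refers to Zambom and Akritas (2012a), which concerns the Nadaraya--Watson estimator. The outcome is a normal approximation that is uniform over \emph{nonrandom} directions. (All comparisons here are with the arXiv version of ZA.)

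The closest work on data-driven directions appears to be that of Patilea, S\'anchez-Sellero and Saumard (2016). They study quadratic forms weighted by the ranks of a projection, with growing windows, and obtain normality from the theorem of de Jong (1987). A penalty makes their direction equal to a fixed one under the null hypothesis, with probability tending to one. The direction of ZA has no such property.

The first purpose of this paper is to prove the uniform normal approximation, estimation error included, from three short lemmas. The simplification comes from conditioning on the covariates and keeping both the statistic and the smoother as $n\times n$ matrices. The first matrix has bounded absolute row sums and the second has entries $o_p(n^{-1/2})$, and this disposes of the delicate cross term in one line. Normality then follows from a differential equation for the characteristic function, and the variance from a telescoping sum. The second purpose is to extend the result to the supervised direction, which takes a fourth lemma.

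The individual tools are classical. The quadratic form representation is that of Wang, Akritas and Van Keilegom (2008). The differential equation is the method of Stein (1972), Tikhomirov (1980) and Bolthausen (1982), applied to a simple case of de Jong's theorem. The bound on local design matrices follows Audibert and Tsybakov (2007). The $L^1$ approximation and the partition into cubes are familiar from Stone (1977) and Gy\"orfi, Kohler, Krzy\.zak and Walk (2002). The fourth lemma combines the polynomial count of projection orderings (Cover, 1967) with sample compression (Littlestone and Warmuth, 1986).

Section \ref{sec:main} defines the statistic, states the theorem and compares it with the statement in ZA. The Appendix gives the proof, followed by the lemmas.

\section{Nonparametric Model Checking}\label{sec:main}

\subsection{The Hypothesis and the Test Statistic}

Let $(Y_i,\vU_i)$, $i=1,\ldots,n$, be independent copies of $(Y,\vU)$, where $\vU=(\vX,\vZ)\in\mathbb R^r\times\mathbb R^s$ and
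\[
Y=m(\vX,\vZ)+\xi,\qquad \xi=\sigma(\vX,\vZ)\epsilon .
\]
Here $\epsilon$ is independent of $\vU$, with mean zero and variance one. The null hypothesis is
\[
H_0:\ m(\vx,\mathbf z)=m_1(\vx).
\]
The residuals are $\hat\xi_i=Y_i-\hat m_1(\vX_i)$, where $\hat m_1$ is the local polynomial estimator of order $q$. Its weights are $K_{H_n}(\vx)=|H_n|^{-1/2}K(H_n^{-1/2}\vx)$, with $K$ bounded, nonnegative and of bounded support, and $H_n^{1/2}$ symmetric and positive definite.

Fix an odd integer $p\ge3$ and put $N=n-p+1$. For a unit vector $\vC\in\mathbb R^s$, sort the observations by $\vZ_i^T\vC$, breaking ties by index. The \emph{windows} $W_1,\ldots,W_N$ are the runs of $p$ consecutive observations. Regard them as the cells of a balanced one-way layout with the residuals as data, and let $MST$ and $MSE$ be its treatment and error mean squares. The statistic is
\[
T_n(\vC)=n^{1/2}(MST-MSE).
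\]
Its limiting variance will be $\kappa_p\tau^2(\vC)$, where
\[
\kappa_p=\frac{2p(2p-1)}{3(p-1)},\qquad
\tau^2(\vC)=E\,g_{\vC}^2(\vZ^T\vC),\qquad
g_{\vC}(t)=E\{\sigma^2(\vU)\mid \vZ^T\vC=t\}.
\]
The integral defining $\tau^2(\vC)$ is called $\tau$ in the statement of ZA and $\tau^2$ in their proof. We suppose $E\sigma^2(\vU)>0$, so that $\tau(\vC)\ge E\sigma^2(\vU)$ is bounded away from zero. Otherwise $\xi=0$, and (\ref{reduction}) below shows that the statistic tends to zero in probability.

It remains to describe the supervised direction. With the residuals in sorted order, ZA estimate $\tau^2(\vC)$, after Rice (1984), by
\begin{equation}\label{rice}
\hat\tau^2(\vC)=\frac1{4(n-3)}\sum_{i=2}^{n-2}(\hat\xi_i-\hat\xi_{i-1})^2(\hat\xi_{i+2}-\hat\xi_{i+1})^2 .
\end{equation}
The coordinate vectors $\ve_1,\ldots,\ve_s$ give the marginal $p$-values
\[
\pi_j=1-\Phi\big(T_n(\ve_j)/\{\kappa_p^{1/2}\hat\tau(\ve_j)\}\big).
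\]
A \emph{selection rule} chooses $\cJ\subset\{1,\ldots,s\}$ by comparing the $\pi_j$ with one another and with a fixed threshold $\theta$. For nonempty $J$, let $\hC_J$ be a leading unit eigenvector of the sample covariance matrix of the coordinates of $\vZ$ in $J$, padded with zeros. The supervised direction is $\vC_\theta=\hC_{\cJ}$. The four rules in the simulations of ZA (Section 2.3) are all of this form. Each starts from $\{j:\pi_j<\theta\}$, and each retains at least two coordinates.

\subsection{Asymptotic null distribution}

ZA assume that the densities $f_{\vX}$ and $f_{\vZ}$ are bounded away from zero, without describing their supports. We read this assumption with the following conventions, where $\cX$ is the support of $\vX$.
\begin{itemize}
\item[(D1)] $\int_{\cX}K_{H_n}(\vu-\vx)\,d\vu\ge c_0>0$ for all $\vx\in\cX$ and all large $n$.
\item[(D2)] Either $f_{\vX}$ is bounded, or $K$ is bounded away from zero near the origin.
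\item[(D3)] The support of $\vZ$ is bounded.
\end{itemize}
For the bandwidths below, (D1) and (D2) are automatic if $\cX$ is a convex body and $K$ is continuous and positive at the origin. Some condition like (D1) is needed for the statistic to exist: if $r=1$ and $K$ is the indicator of $[1,2]$, no observation has positive weight at the largest $X_i$. Boundedness of $f_{\vX}$ follows from the hypotheses of Zambom and Akritas (2012a), on which ZA rely for the estimation error. Condition (D3) is used only in part (b) below.

\begin{thm}\label{thm:main}
Let $f_{\vX}$ and $f_{\vZ}$ be bounded away from zero on their supports, with the conventions {\rm(D1)--(D3)}. Let $m_1$ have bounded continuous derivatives of order $q+1$, let $\sigma^2$ be bounded, and let $E\epsilon^4<\infty$. Suppose that all eigenvalues of $H_n^{1/2}$ are of exact order $h=h_n$, where
\begin{equation}\label{band}
nh^{4(q+1)}\to0\qquad\text{and}\qquad nh^{2r}\to\infty .
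\end{equation}
Then the following hold under $H_0$.
\begin{itemize}
\item[\rm(a)] $T_n(\vC)\dkonv N(0,\kappa_p\tau^2(\vC))$ for every unit vector $\vC$, and indeed
\[
\sup_{\vC}\,\sup_t\Big|P\big\{T_n(\vC)\le t\,\kappa_p^{1/2}\tau(\vC)\big\}-\Phi(t)\Big|\to0 .
\]
\item[\rm(b)] For every selection rule that retains at least two coordinates,
\[
T_n(\vC_\theta)/\tau(\vC_\theta)\dkonv N(0,\kappa_p).
\]
In particular, $T_n(\vC_\theta)\dkonv N(0,\kappa_p\tau^2)$ whenever $\tau(\vC_\theta)$ tends in probability to a constant $\tau$.
\end{itemize}
\end{thm}

The variance in the statement of ZA involves a direction $\vC$ that is left unspecified, and the two parts cover the two ways of reading it. Part (a) is the assertion that their proof addresses. Part (b) concerns the direction actually used, which need not converge. Several of their hypotheses are not needed: the Lipschitz continuity of $g_{\vC}$, the bounded variation of $K$, and the logarithm in their condition $nh^{2r}/(\log n)^2\to\infty$.

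\medskip
\noindent{\bf Remark.} Part (b) does not follow from (a), and it is false for the bare rule $\cJ=\{j:\pi_j<\theta\}$ of ZA (Section 2.1), however the empty set is treated. On the event $\cJ=\{j\}$, the statistic $T_n(\vC_\theta)=T_n(\ve_j)$ is the very one that produced $\pi_j<\theta$. The proof of (b) shows that the $\pi_j$ are asymptotically independent and uniform, and that $\hat\tau(\ve_j)$ is consistent. Take $s=2$ and $\theta=0.05$. The standardized statistic then exceeds $\Phi^{-1}(0.95)$ with probability at least $2\theta(1-\theta)+o(1)=0.095+o(1)$, where a standard normal limit would give $0.05$.

\appendix
\section{Appendix}

We write $E_{\vU}$ for expectation given $\vU_1,\ldots,\vU_n$, and $a\lesssim b$ for $a\le cb$ with a constant $c$ that does not depend on $n$, the sample or the direction. Given the covariates, the $\xi_i$ are independent and centered, with variances $\sigma_i^2=\sigma^2(\vU_i)$ and bounded fourth moments.

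\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(a)}]
Let $\vC$ be any direction determined by the covariates, possibly depending on $n$. Define the matrix $A=A(\vC)$ by
\[
a_{ii}=0,\qquad a_{ij}=\frac{\#\{k:\ i,j\in W_k\}}{p-1}\quad(i\ne j).
\]
Its entries lie in $[0,1]$, and fewer than $2p$ of them are nonzero in any row. For data $\vy\in\mathbb R^n$, let $\bar y_k$ and $s_k^2$ be the mean and sample variance in $W_k$, and let $\bar y$ be the average of the $\bar y_k$. Summing the identity $p\bar y_k^2-s_k^2=(p-1)^{-1}\sum_{i\ne j\in W_k}y_iy_j$ over $k$ gives
\[
N(MST-MSE)=\vy^T(A+R)\vy,\qquad
\vy^TR\vy=\frac{p}{N-1}\Big(\sum_k\bar y_k^2-N^2\bar y^2\Big).
\]
Each observation lies in at most $p$ windows, so the symmetric matrix $R$ has entries $O(1/n)$. Hence $B=A+R$ has bounded absolute row sums, and therefore bounded operator norm.

Write $\hat m_1(\vX_i)=\sum_jS_{ij}Y_j$ and $b_i=\sum_jS_{ij}m_1(\vX_j)-m_1(\vX_i)$. Then $\hat\vxi=\vxi-\vDelta$ with $\vDelta=S\vxi+\vb$, and
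\begin{equation}\label{decomp}
\hat\vxi^TB\hat\vxi-\vxi^TA\vxi=\vxi^T(R-2BS)\vxi-2\vxi^TB\vb+\vDelta^TB\vDelta .
\end{equation}
By Lemma \ref{lem:smooth} and (\ref{band}),
\[
\max_{i,j}|S_{ij}|=o_p(n^{-1/2}),\qquad \sum_{i,j}S_{ij}^2+\|\vb\|^2=o_p(n^{1/2}).
\]
It follows that each term on the right of (\ref{decomp}) is $o_p(n^{1/2})$:
\begin{itemize}
\item By the row sum bound, the entries of $G=R-2BS$ are uniformly $o_p(n^{-1/2})$. Only $O(n^2)$ of the moments $E_{\vU}\xi_i\xi_j\xi_k\xi_l$ are nonzero, so $E_{\vU}(\vxi^TG\vxi)^2\lesssim n^2\max G_{ij}^2=o_p(n)$.
\item $E_{\vU}(\vxi^TB\vb)^2\lesssim\|\vb\|^2=o_p(n)$.
\item $|\vDelta^TB\vDelta|\lesssim\|\vDelta\|^2$, and $E_{\vU}\|\vDelta\|^2\lesssim\sum S_{ij}^2+\|\vb\|^2=o_p(n^{1/2})$.
\end{itemize}
The forms $Q_n(\vC)=n^{-1/2}\vxi^TA(\vC)\vxi$ are centered, with bounded conditional covariances
\[
V_n(\vC,\vC')=E_{\vU}\{Q_n(\vC)Q_n(\vC')\}=\frac2n\sum_{i,j}a_{ij}(\vC)a_{ij}(\vC')\sigma_i^2\sigma_j^2 .
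\]
Since $N/n\to1$, we have shown that
\begin{equation}\label{reduction}
T_n(\vC)=Q_n(\vC)+o_p(1).
\end{equation}

Now let $\vC_n\to\vC$ be nonrandom unit vectors. Lemmas \ref{lem:clt} and \ref{lem:var} give, for each real $t$,
\[
E_{\vU}e^{\mathrm itQ_n(\vC_n)}=e^{-t^2V_n(\vC_n,\vC_n)/2}+O(n^{-1/2})\pkonv e^{-t^2\kappa_p\tau^2(\vC)/2}.
\]
Taking expectations and using (\ref{reduction}) yields $T_n(\vC_n)\dkonv N(0,\kappa_p\tau^2(\vC))$. The uniform statement follows by passing to subsequences, because the unit sphere is compact and $\tau$ and $\Phi$ are continuous.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(b)}]
Fix $J$ with $|J|\ge2$. The direction $\hC_J$ is determined by the covariates, so (\ref{reduction}) applies to it. We show that $T_n(\hC_J)/\tau(\hC_J)$ is asymptotically independent of the $p$-values.

Let $d(\vC,\ve)$ be the distance from $\vC$ to the line spanned by $\ve$. We claim that $n\,d(\hC_J,\ve_j)\pkonv\infty$ for every $j$. This is clear if $j\notin J$. If $j\in J$, pick $k\in J\setminus\{j\}$. Let $\widehat\Sigma$ be the sample covariance matrix of the coordinates in $J$, padded with zeros, and let $\hat\lambda$ be its largest eigenvalue. With the appropriate sign,
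\[
|\widehat\Sigma_{kj}|=\big|\ve_k^T(\widehat\Sigma-\hat\lambda I)(\ve_j\pm\hC_J)\big|\lesssim d(\hC_J,\ve_j).
\]
Since $\vZ$ is bounded and has a density, $n^{1/2}\{\widehat\Sigma_{kj}-\mathrm{Cov}(Z_k,Z_j)\}$ has a nondegenerate normal limit. Thus $n|\widehat\Sigma_{kj}|\pkonv\infty$ whether or not the covariance vanishes, and the claim follows.

Apply Lemma \ref{lem:clt}, given the covariates, to the matrix
\[
t_0\,A(\hC_J)/\tau(\hC_J)+\sum_{j=1}^st_j\,A(\ve_j)/\tau(\ve_j).
\]
By the claim and Lemma \ref{lem:random}, the corresponding conditional variance tends in probability to $\kappa_p\sum_{j=0}^st_j^2$. As in part (a), we obtain
\begin{equation}\label{joint}
\Big(\frac{T_n(\hC_J)}{\tau(\hC_J)},\frac{T_n(\ve_1)}{\tau(\ve_1)},\ldots,\frac{T_n(\ve_s)}{\tau(\ve_s)}\Big)\dkonv N(\mathbf 0,\kappa_pI_{s+1}).
\end{equation}

Next we check that $\hat\tau(\ve_j)\pkonv\tau(\ve_j)$. We have $\sum\Delta_i^4\le\|\vDelta\|^4=o_p(n)$ and $\sum\xi_i^4=O_p(n)$, so H\"older's inequality lets us replace $\hat\xi_i$ by $\xi_i$ in (\ref{rice}). Given the projections $\vZ_i^T\ve_j$, the summands are then 3-dependent with bounded variances. Their means are $(g_{i-1}+g_i)(g_{i+1}+g_{i+2})$, where $g_i$ is the value of $g_{\ve_j}$ at the $i$th smallest projection. Chebyshev's inequality, relation (\ref{telescope}) below and the law of large numbers give the assertion.

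Hence, jointly with the first coordinate of (\ref{joint}), $(\pi_1,\ldots,\pi_s)$ converges to an independent vector uniform on $[0,1]^s$. The region $\mathcal R_J\subset[0,1]^s$ where the rule selects $J$ has its boundary in finitely many hyperplanes, and $\vC_\theta=\hC_J$ when $\cJ=J$. Therefore
\[
P\big\{T_n(\vC_\theta)\le t\,\kappa_p^{1/2}\tau(\vC_\theta),\ \cJ=J\big\}\to\Phi(t)\,\mathrm{vol}(\mathcal R_J).
\]
Summing over $J$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:smooth}
Under the assumptions of Theorem \ref{thm:main}, all the $\hat m_1(\vX_i)$ exist with probability tending to one, and
\[
\max_{i,j}|S_{ij}|=O_p\Big(\frac1{nh^r}\Big),\qquad \sum_{i,j}S_{ij}^2=O_p(h^{-r}),\qquad \|\vb\|^2=O_p(nh^{2q+2}).
\]
\end{lemma}

\begin{proof}
Let $\phi(\vu)$ be the vector of monomials of degree at most $q$. Let $K_{ij}$ and $\phi_{ij}$ be the values of $K$ and $\phi$ at $H_n^{-1/2}(\vX_j-\vX_i)$, and put $M_i=\sum_jK_{ij}\phi_{ij}\phi_{ij}^T$. Then
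\[
S_{ij}=K_{ij}P_i(\vX_j),\qquad P_i(\vx)=\phi(\mathbf 0)^TM_i^{-1}\phi\big(H_n^{-1/2}(\vx-\vX_i)\big).
\]

A nonzero polynomial vanishes only on a null set. By compactness, there is thus a $\delta>0$ such that $\int K(\vu)I\{|\vv^T\phi(\vu)|\le2\delta\}\,d\vu\le c_0/2$ for all unit vectors $\vv$. Given $\vX_i$, the sum
\[
\sum_{j\ne i}K_{ij}I\{|\vv^T\phi_{ij}|>2\delta\}
\]
has independent terms in $[0,\sup K]$. By (D1) and the lower bound on $f_{\vX}$, its mean $\mu$ satisfies $\mu\gtrsim nh^r\gtrsim n^{1/2}$. Chernoff's inequality says that it falls below $\mu/2$ with probability at most $\exp\{-\mu/(8\sup K)\}$. Take a union bound over $i$ and over a fixed finite set of unit vectors, fine enough to approximate every $\vv^T\phi$ within $\delta$ on the support of $K$. With probability tending to one, we get $\vv^TM_i\vv\gtrsim\delta^2nh^r$ for all $i$ and all unit $\vv$. On this event $|S_{ij}|\lesssim(nh^r)^{-1}$ and
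\[
\sum_jS_{ij}^2\lesssim\rho_i:=\sum_jK_{ij}P_i(\vX_j)^2=P_i(\vX_i)\lesssim(nh^r)^{-1},
\]
which proves the first two bounds.

The estimator reproduces polynomials of degree at most $q$. Subtracting the Taylor polynomial of $m_1$ at $\vX_i$ and using the Cauchy--Schwarz inequality gives $b_i^2\lesssim h^{2q+2}\rho_i\nu_i$, where $\nu_i=\#\{j:K_{ij}>0\}$. It remains to show that $\sum_i\rho_i\nu_i=O_p(n)$. If $f_{\vX}$ is bounded, this follows from $E\nu_i\lesssim nh^r$.

In the other case of (D2), cut $\mathbb R^r$ into cubes whose side is a small multiple of $h$, so that $K_{ij}\gtrsim1$ within a cube. Let $\ell_i$ be the leverage of $\vX_i$ in the unweighted polynomial regression of order $q$ on the sample points of its cube $\mathcal Q$, that is, its diagonal entry in the projection matrix. Then
\[
\rho_i^2=P_i(\vX_i)^2\le\ell_i\sum_{\vX_j\in\mathcal Q}P_i(\vX_j)^2\lesssim\ell_i\rho_i ,
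\]
so $\rho_i\lesssim\ell_i$. The leverages in a cube sum to at most $\dim\phi$. Hence each cube contributes to $\sum\rho_i\nu_i$ at most a constant times the number of sample points within distance $O(h)$ of it. Each point is counted for boundedly many cubes, so $\sum\rho_i\nu_i\lesssim n$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $E\xi_j^4\le L$. Let $G$ be symmetric with zero diagonal, with $|G_{jk}|\le L$ and at most $L$ nonzero entries per row. If $Q=n^{-1/2}\vxi^TG\vxi$ has variance $v$, then $Ee^{\mathrm iQ}=e^{-v/2}+O(n^{-1/2})$, with a constant depending only on $L$.
\end{lemma}

\begin{proof}
Put $\eta_j=n^{-1/2}\xi_j\sum_kG_{jk}\xi_k$, so that $Q=\sum\eta_j$. The two factors of $\eta_j$ are independent, so $E\eta_j^4=O(n^{-2})$. The variable $\Gamma=2\sum\eta_j^2$ has mean $v$. Its variance is $O(1/n)$, because each $\eta_j$ is independent of all but boundedly many $\eta_k$. Since $Q-2\eta_j$ does not involve $\xi_j$, we have $E\,\eta_je^{\mathrm it(Q-2\eta_j)}=0$. Thus $\psi(t)=Ee^{\mathrm itQ}$ satisfies, for $0\le t\le1$,
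\begin{align*}
\psi'(t)&=\mathrm i\sum_jE\big\{e^{\mathrm itQ}\eta_j(1-e^{-2\mathrm it\eta_j})\big\}\\
&=-tE\big(e^{\mathrm itQ}\,\Gamma\big)+O\Big(\sum_jE|\eta_j|^3\Big)=-tv\,\psi(t)+O(n^{-1/2}).
\end{align*}
Multiply by $e^{(t^2-1)v/2}\le1$ and integrate over $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:var}
For nonrandom unit vectors put $\mu_n(\vC,\vC')=EV_n(\vC,\vC')$. Under the assumptions of Theorem \ref{thm:main}, there is a $c>0$ such that, for all $\vC$ and $\vC'$,
\begin{equation}\label{conc}
P\big\{|V_n(\vC,\vC')-\mu_n(\vC,\vC')|>n^{-1/4}\big\}\le2e^{-c\sqrt n}.
\end{equation}
Moreover $\mu_n(\vC,\vC)\to\kappa_p\tau^2(\vC)$ uniformly in $\vC$, and $\tau$ is continuous.
\end{lemma}

\begin{proof}
In each ordering, deleting an observation destroys at most $p$ windows and creates at most $p-1$. So deleting or replacing an observation changes $V_n$ by $O(1/n)$. The inequality of McDiarmid (1989) states that $P(|F-EF|>t)\le2\exp\{-2t^2/(na^2)\}$ if $F$ is a function of $n$ independent variables and changing any one of them moves $F$ by at most $a$. This gives (\ref{conc}).

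Fix $\vC$, and let $g_1,\ldots,g_n$ be the values of the bounded function $g_{\vC}$ at the sorted projections. Then
\begin{equation}\label{telescope}
\frac1nE\sum_{i<n}|g_{i+1}-g_i|\to0 .
\end{equation}
Indeed, for any step function $\tilde g$ the left side is at most $2E|g_{\vC}-\tilde g|(\vZ^T\vC)$ plus $n^{-1}$ times the total variation of $\tilde g$, and step functions are dense in $L^1$. Given the projections, the sorted $\sigma_i^2$ are independent with means $g_i$. Two observations $k<p$ ranks apart share $p-k$ windows, except for $O(1)$ pairs at the ends. Hence, by (\ref{telescope}),
\[
\mu_n(\vC,\vC)=4\sum_{k=1}^{p-1}\Big(\frac{p-k}{p-1}\Big)^2\,\frac1nE\sum_{i\le n-k}g_ig_{i+k}+O\Big(\frac1n\Big)\to\kappa_p\tau^2(\vC).
\]

Uniformity and continuity follow once the functions $\vC\mapsto\mu_n(\vC,\vC)$ are shown to be equicontinuous on the sphere. Replace each $\sigma_i^2$, independently, by a variable $w_i\in\{0,\sup\sigma^2\}$ with $E(w_i\mid\vU_i)=\sigma_i^2$. This leaves $\mu_n$ unchanged. By coupling and the $O(1/n)$ bound above, $|\mu_n(\vC,\vC)-\mu_n(\vC',\vC')|$ is at most a constant times the total variation distance between the laws of $(\vZ^T\vC,w)$ and $(\vZ^T\vC',w)$. This distance tends to zero as $\vC'\to\vC$, because $\vZ$ has a density given $w$ and rotations act continuously on $L^1(\mathbb R^s)$.
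\end{proof}

The last lemma is needed only for part (b).

\begin{lemma}\label{lem:random}
Under the assumptions of Theorem \ref{thm:main}, let $\hC=\hC_n$ be unit vectors determined by the covariates. Then $V_n(\hC,\hC)-\kappa_p\tau^2(\hC)\pkonv0$. If $\ve$ is a fixed unit vector and $n\,d(\hC,\ve)\pkonv\infty$, then also $V_n(\hC,\ve)\pkonv0$.
\end{lemma}

\begin{proof}
Divide $[-1,1]^s$ into closed cubes of side $1/n$ and take one containing $\hC$. Consider the vectors $\mathbf c$ in this cube for which $\vZ_i^T\mathbf c$ is nondecreasing along the ordering given by $\hC$. They form a nonempty polytope. Choose a vertex and normalize it to a unit vector $\vC^*$, so that $\|\vC^*-\hC\|\lesssim1/n$. The vertex is the unique solution of $s$ equations, each of the form $(\vZ_i-\vZ_j)^T\mathbf c=0$ or $c_k=l/n$ with $l$ an integer, $|l|\le n$.

There are $O(n^{2s})$ such systems. To each, attach a set of $2s$ indices containing those that occur in it. Given these $2s$ observations, the solution of the system, when unique and nonzero, is a fixed vector. The other $n-2s$ observations are independent copies of $\vU$, and almost surely their projections on this vector are distinct. We may therefore apply (\ref{conc}) to them and take a union bound over the systems. For the system of the chosen vertex, $\vC^*$ and $\hC$ order these $n-2s$ observations identically. Restoring the other $2s$ changes $V_n$ by $O(1/n)$. Consequently
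\[
V_n(\hC,\hC)=\mu_{n-2s}(\vC^*,\vC^*)+o_p(1),\qquad V_n(\hC,\ve)=\mu_{n-2s}(\vC^*,\ve)+o_p(1).
\]
The first assertion now follows from Lemma \ref{lem:var}.

For the second, note that $n\,d(\vC^*,\ve)\pkonv\infty$. It suffices to prove that, for nonrandom $\vC$ and every $t>0$,
\begin{equation}\label{overlap}
\mu_n(\vC,\ve)\lesssim\frac1t+P\{f_{\vZ}(\vZ)>t\}+\frac{t^3}{n\,d(\vC,\ve)},
\end{equation}
with a constant free of $t$, and then to let $n\to\infty$ and $t\to\infty$ in turn. Up to a constant, $nV_n(\vC,\ve)$ is at most the number of pairs $(i,j)$ that share a window in both orderings. These pairs fall into three classes.
\begin{itemize}
\item Pairs with $|(\vZ_i-\vZ_j)^T\vC|>t/n$ or $|(\vZ_i-\vZ_j)^T\ve|>t/n$. In each ordering, the gaps of all pairs sharing a window sum to $O(1)$, by telescoping and (D3). So there are $O(n/t)$ such pairs.
\item Pairs with $f_{\vZ}(\vZ_j)>t$. Their expected number is at most $2pn\,P\{f_{\vZ}(\vZ)>t\}$.
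\item All others. Here $f_{\vZ}(\vZ_j)\le t$, and $\vZ_j$ lies in two slabs of width $2t/n$ about $\vZ_i$, with normals $\vC$ and $\ve$. Within the support of $\vZ$, the slabs meet in volume $O\big(t^2/\{n^2d(\vC,\ve)\}\big)$. The expected number of such pairs is thus $O\big(t^3/d(\vC,\ve)\big)$.
\end{itemize}
Adding the three counts and dividing by $n$ gives (\ref{overlap}).
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\hspace*{-1.5em}Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{J. Amer. Statist. Assoc.} 99, 368--382.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. \emph{J. Amer. Statist. Assoc.} 101, 119--137.

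Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10, 1047--1050.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. \emph{SIAM J. Appl. Math.} 15, 434--439.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Lavergne, P., Maistre, S. and Patilea, V. (2015). A significance test for covariates in nonparametric regression. \emph{Electron. J. Stat.} 9, 643--678. arXiv:1403.7063.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

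McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Patilea, V., S\'anchez-Sellero, C. and Saumard, M. (2016). Testing the predictor effect on a functional response. \emph{J. Amer. Statist. Assoc.} 111, 1684--1695. arXiv:1209.2085.

Rice, J. (1984). Bandwidth choice for nonparametric regression. \emph{Ann. Statist.} 12, 1215--1230.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Wang, L., Akritas, M. G. and Van Keilegom, I. (2008). An ANOVA-type nonparametric diagnostic test for heteroscedastic regression models. \emph{J. Nonparametr. Stat.} 20, 365--382.

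Zambom, A. Z. and Akritas, M. G. (2012a). Nonparametric model checking and variable selection. arXiv:1205.6761.

Zambom, A. Z. and Akritas, M. G. (2012b). Significance testing and group variable selection. arXiv:1205.6843. Journal version: Nonparametric significance testing and group variable selection, \emph{J. Multivariate Anal.} 133 (2015), 51--60.

Zambom, A. Z. and Wang, Q. (2026). Nonparametric testing and variable selection for ARCH-m(X) model. arXiv:2604.26843.

\endgroup

\end{document}
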